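\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\adag}{a^\dagger}
\newcommand{\Hdag}{H^\dagger}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\db}{\bar\partial}
\newcommand{\norm}[1]{\left\|#1\right\|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Convex regularization based on an all-at-once formulation of the planar
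Calder\'on problem with bounded measurable conductivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An all-at-once formulation keeps the states of the model among the unknowns. We show that this allows us to remove the nonconvexity of the inverse conductivity problem on a disc with full boundary data. The conductivity is only assumed to be measurable, with known positive lower and upper bounds. Model and observations are relaxed to linear equations for a positive semidefinite matrix valued measure on the set of possible state values. For a scalar conductivity, the true solution is the unique minimizer of an explicit linear functional under these equations. For an anisotropic one, every solution of the equations yields the true conductivity in harmonic coordinates. Tikhonov regularization then leads to finite dimensional semidefinite programs. Under a suitable parameter choice their solutions converge, strongly in $L^q$, $q<\infty$, in the scalar case and weakly* as measures in the anisotropic case. No initial guess, smoothness or source condition is needed. The programs grow exponentially with the number of experiments, and no convergence rate is claimed. The key step is a Gleason--Kahane--\.Zelazko theorem for the conductivity equation.
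\end{abstract}

\section{Introduction}
A parameter identification problem in all-at-once form is a system
\begin{equation}\label{system}
A(a,g)=0,\qquad C(g)=y
\end{equation}
of a model and an observation equation, to be solved simultaneously for the parameter $a$ and the state $g$. Kaltenbacher \cite{K16} compared this with the reduced form, in which $g$ is eliminated, and showed that it saves model solves in iterative regularization. Nonconvexity, however, affects both forms. The results in \cite{K16} on iterative methods are local and need structural conditions on the nonlinearity. Those on Tikhonov regularization need weak closedness of the operator and a global minimizer of a nonconvex functional.

In this paper we show that keeping the states can remove these difficulties for a central case of the first example in \cite{K16}: identification of a planar diffusion coefficient from boundary measurements, under nothing but pointwise bounds.

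\subsection{Examples}
Let $\Omega$ be the unit disc in $\R^2=\C$ and let $\kappa\geq1$ be known. The exact conductivity $\adag$ is a measurable field of symmetric $2\times2$ matrices with eigenvalues in $[\kappa^{-1},\kappa]$. We denote the functions $\cos\theta,\sin\theta,\cos2\theta,\sin2\theta,\dots$ on $\partial\Omega$ by $\varphi_1,\varphi_2,\dots$, and let $u_j\in H^1(\Omega)$ solve
\[
\nabla\cdot(\adag\nabla u_j)=0\ \text{ in }\Omega,\qquad u_j=\varphi_j\ \text{ on }\partial\Omega .
\]
With $X^\perp=(-X_2,X_1)$ and a stream function $v_j$, normalized to have mean zero on $\partial\Omega$, the system \eqref{system} for the states $g_j=u_j+iv_j$ reads
\begin{equation}\label{model}
\nabla v_j-(\adag\nabla u_j)^\perp=0,\qquad g_j|_{\partial\Omega}=y_j,\qquad j\geq1 .
\end{equation}
The tangential derivative of $v_j$ is the boundary current. Thus knowing all $y_j$ amounts to knowing the Dirichlet-to-Neumann map.

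\begin{example}[scalar case]\label{ex:scalar}
The conductivity is known to be a multiple of the identity and is regarded as a scalar function. It is uniquely determined by the data \cite{AP}.
\end{example}

\begin{example}[anisotropic case]\label{ex:tensor}
A general $\adag$ is determined only up to changes of variables that fix the boundary \cite{ALP}. We then search for its expression in the harmonic coordinates $U=(u_1,u_2)$,
\[
U_*\adag=\Bigl(\frac{\adag\nabla u_j\cdot\nabla u_l}{\det\nabla U}\Bigr)_{j,l=1,2}\circ U^{-1}.
\]
\end{example}

We will use the following known facts.
\begin{itemize}
\item[(F1)] There is $p_0=p_0(\kappa)>2$ such that, for $2\le p\le p_0$, the solution operator of the Dirichlet problem is bounded from $W^{1-1/p,p}(\partial\Omega)$ to $W^{1,p}(\Omega)$, with a bound depending only on $\kappa$ and $p$ \cite{Meyers}. Hence $g_j\in C(\Ob)$ and $|g_j|\le r_j$, with radii $r_j$ depending only on $j$ and $\kappa$.
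\item[(F2)] Every $H^1$ solution $g=u+iv$ of $\nabla v=(\adag\nabla u)^\perp$ is quasiregular, with Jacobian $\adag\nabla u\cdot\nabla u$. If $g$ is nonconstant, it is open. If in addition $g\in C(\Ob)$, the number of preimages of a point outside $g(\partial\Omega)$ is at most the winding number of $g|_{\partial\Omega}$ about that point \cite[Chapters 5 and 16]{AIM}.
\item[(F3)] $U$ is a homeomorphism of $\Ob$ onto itself, and $J:=\det\nabla U>0$ almost everywhere \cite{AN}.
\end{itemize}

\subsection{Motivation of the convex all-at-once approach}
The states $z\mapsto(g_1(z),g_2(z),\dots)$ parametrize a surface. The observations prescribe its boundary curve, and the model restricts its tangent planes. If the surface is represented by a measure, the first condition becomes linear, by Stokes' theorem, and the second can be relaxed to positive semidefiniteness.

Such relaxations go back to L.~C.~Young's generalized surfaces. They are used for PDEs under the name of occupation measures \cite{KHL}, and in imaging in terms of currents \cite{MC}. For vector valued states in several variables they are in general not exact \cite{FT,KRZ}, because a feasible measure need not be a mixture of classical solutions. Our main result, Theorem~\ref{th:exact}, shows that the relaxation does recover the conductivity in both examples when all experiments are used. Theorem~\ref{th:conv} turns this into a convergent regularization method based on finitely many noisy experiments.

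Convex formulations of the Calder\'on problem have been studied before. Harrach \cite{Ha23} proved equivalence to a convex semidefinite problem for piecewise constant conductivities on a known finite partition; see also \cite{Ha26} for discretized problems. Alberti, Petit and Sanna \cite{APS} lifted the Schr\"odinger form of the problem to a nuclear norm minimization. This is exact under a source condition whose validity for boundary data they leave open. Convexification by Carleman weights, see, e.g., \cite{KGJ}, treats smooth coefficients within an approximate model. The relaxation of Kohn and Vogelius \cite{KV} and the $BV$ regularization of Rondi \cite{Rondi} allow discontinuities but are nonconvex, and the Newton type results in \cite{K23} are local. There are also direct methods, based on computing complex geometrical optics solutions, for smooth \cite{KLMS} and nonsmooth \cite{AMPPS} conductivities. We are not aware of an earlier exact convex relaxation of \eqref{model} for general bounded measurable conductivities.

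The proof rests on a result of independent interest, Theorem~\ref{th:gkz}: a real linear functional that assigns to every state a value in its range is a point evaluation. For Banach algebras, the corresponding characterization of multiplicative functionals is due to Gleason \cite{Gleason} and Kahane and \.Zelazko \cite{KZ}. Recovering a Riemann surface through its holomorphic functions is the idea of \cite{Bel,HM}, and embeddings by solutions are used in \cite{LLS}. Here the states do not form an algebra. We use instead the special solutions of Astala and P\"aiv\"arinta \cite{AP}. They enter only the proof and are never computed.

The paper is organized as follows. Section~\ref{sec:form} introduces the linear formulation and states the exactness theorem. Section~\ref{sec:Tikh} treats Tikhonov regularization, and Section~\ref{sec:verif} proves exactness. Section~\ref{sec:rem} draws a consequence for the reduced problem, and Section~\ref{sec:concl} concludes.

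\paragraph{Notation}
We write $\partial,\db$ for the Wirtinger derivatives, $dx$ for planar Lebesgue measure, $F_\#\nu$ for the image of a measure $\nu$ under a map $F$, and $e_j$ for the unit sequences.

\section{A linear all-at-once formulation}\label{sec:form}
In Example~\ref{ex:tensor} let $I=\{1,2,\dots\}$. In Example~\ref{ex:scalar} let $I=\{0,1,2,\dots\}$, and treat the position as an additional state $g_0(z)=z$, with $y_0(z)=z$ and $r_0=1$. With $B_j$ the closed disc of radius $r_j$ about $0$, define the compact metrizable space
\[
K=\prod_{j\in I}B_j\times[\kappa^{-1},\kappa].
\]
Its points are $(\zeta,s)$, where $\zeta_j=\su_j+i\sv_j$ is a possible value of $g_j$ and $s$ is a possible value of $\sqrt{\det a}$, that is, of $a$ itself in the scalar case.

The unknown is a family $H=(H_{jl})_{j,l\in I}$ of complex Borel measures on $K$. We call it \emph{positive} if $\sum t_j\bar t_lH_{jl}$ is a nonnegative measure for every finitely supported $t\in\C^I$. For bounded Borel fields $X,Y:K\to\C^I$ with finitely many nonzero components we put
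\[
H[X]=\sum_{j,l}X_j\overline{X_l}\,H_{jl},\qquad
\langle X,Y\rangle_H=\sum_{j,l}\int_KX_j\overline{Y_l}\,dH_{jl},\qquad
\norm{X}_H^2=\langle X,X\rangle_H .
\]
If $H$ is positive, then $H[X]\geq0$ and the Cauchy--Schwarz inequality holds.

A \emph{test function} is a smooth real function $P$ of finitely many $\su_j,\sv_j$. We associate with it the field $DP$ on $K$ given by
\[
D_jP=\frac{\partial P}{\partial\su_j}-is\,\frac{\partial P}{\partial\sv_j}\quad(j\ge1),
\qquad
D_0P=\frac{\partial P}{\partial\su_0}-i\,\frac{\partial P}{\partial\sv_0}.
\]
For two test functions and $g=(g_j)_{j\in I}$, the number
\begin{equation}\label{defb}
b(P,Q)=\int_\Omega\det\bigl(\nabla(P\circ g),\nabla(Q\circ g)\bigr)\,dx
=\int_{\partial\Omega}P(y)\,dQ(y)
\end{equation}
depends only on the data; the last integral is an $H^{1/2}$--$H^{-1/2}$ pairing. The linear all-at-once formulation is
\begin{equation}\label{linear}
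\Im\langle DP,DQ\rangle_H=b(P,Q)\qquad\text{for all monomials }P,Q .
\end{equation}
By bilinearity and $C^1$ approximation, \eqref{linear} then holds for all test functions. As regularization functional we use the linear functional
\begin{equation}\label{defR}
\calR(H)=-\int_Ks\;d\Im H_{12}.
\end{equation}

To represent the exact solution, write $[X]=X_1-iX_2$ for $X\in\R^2$ and set
\[
s^\dagger=\sqrt{\det\adag},\qquad T=(\adag/s^\dagger)^{1/2},\qquad
\xi_j=[T\nabla u_j]\quad(j\geq1),\qquad\xi_0=1 .
\]
In the scalar case $T$ is the identity and $\xi_j=2\partial u_j$. We define the positive family
\begin{equation}\label{Hdag}
\Hdag_{jl}=(g,s^\dagger)_\#\bigl(\xi_j\overline{\xi_l}\,dx\bigr).
\end{equation}

\begin{lemma}\label{lem:true}
$\Hdag$ solves \eqref{linear}, and $\calR(\Hdag)=-\int_\Omega s^\dagger J\,dx$. Moreover, $\Hdag_{jj}(K)\le m_j$, where $m_0=\pi$ and $m_j=\kappa^2\pi\lceil j/2\rceil$ for $j\geq1$.
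\end{lemma}
\begin{proof}
Since $T$ is symmetric with determinant one, $T(TX)^\perp=X^\perp$. So \eqref{model} gives $T\nabla v_j=s^\dagger(T\nabla u_j)^\perp$, that is, $[T\nabla v_j]=-is^\dagger\xi_j$. By the chain rule,
\begin{equation}\label{chain}
\sum_{j\in I}D_jP(g,s^\dagger)\,\xi_j=[T\nabla(P\circ g)]\quad\text{a.e. in }\Omega .
\end{equation}
The first two claims follow from $\Im([TX]\overline{[TY]})=\det(X,Y)$. Finally, $|\xi_j|^2\le\kappa\,\adag\nabla u_j\cdot\nabla u_j$. The bound follows from the Dirichlet principle, by comparison with the harmonic extension of $\varphi_j$.
\end{proof}

\begin{theorem}\label{th:exact}
Let $\adag$ be measurable and symmetric with eigenvalues in $[\kappa^{-1},\kappa]$, and let $H$ be any positive solution of \eqref{linear}.
\begin{itemize}
\item[(a)] In both examples,
$(\su_1,\su_2)_\#(s\Re H_{jl})=(U_*\adag)_{jl}\,1_\Omega\,dx$ for $j,l\in\{1,2\}$.
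\item[(b)] In Example~\ref{ex:scalar}, $\calR(H)\ge\calR(\Hdag)$, with equality only if $H=\Hdag$.
\end{itemize}
\end{theorem}
The proof is given in Section~\ref{sec:verif}.

\section{Tikhonov regularization}\label{sec:Tikh}
We are given $N\geq2$ noisy observations $y^\delta_1,\dots,y_N^\delta$. We assume that the harmonic extensions $E_j$ of $y_j^\delta-y_j$ satisfy
\begin{equation}\label{noise}
\norm{E_j}_{L^\infty(\Omega)}+\norm{\nabla E_j}_{L^2(\Omega)}\le\delta\le1 .
\end{equation}
This covers, for instance, mean free $L^2$ errors in the measured currents. Let $b^\delta$ be defined by \eqref{defb} with $g_j+E_j$ in place of $g_j$, where $E_0=0$. It depends only on $y^\delta$.

For a mesh size $h\in(0,1]$, let $\calG\subset K$ be a product of finite $h$-nets in $[\kappa^{-1},\kappa]$ and in the $B_j$, $j\le N$, with $\zeta_j=0$ for $j>N$. In the scalar case we partition $B_0=\Ob$ into finitely many Borel cells $\omega$ of positive area and diameter at most $h$. The net in $B_0$ then consists of one point $z_\omega$ from each cell.

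A positive family carried by $\calG$, with $H_{jl}=0$ if $j>N$ or $l>N$, is a finite collection of Hermitian positive semidefinite matrices $H(\gamma)$, $\gamma\in\calG$. Let $\calH_{N,h}$ be the set of such families that satisfy
\begin{equation}\label{adm}
H_{jj}(K)\le m_j\ \text{ for all }j\qquad\text{and, in the scalar case,}\qquad
H_{00}(\{\zeta_0=z_\omega\})=|\omega|\ \text{ for all }\omega .
\end{equation}
We obtain an element $\Hdag_h\in\calH_{N,h}$ from $\Hdag$ by deleting the indices above $N$ and rounding each remaining coordinate by at most $h$ to its net, with $\omega$ being mapped to $z_\omega$.

For monomials $P,Q$ involving only indices $j\le N$ we have
\begin{equation}\label{cPQ}
|b^\delta(P,Q)-b(P,Q)|\le c_{P,Q}\,\delta,\qquad
|\langle DP,DQ\rangle_{\Hdag_h}-\langle DP,DQ\rangle_{\Hdag}|\le c_{P,Q}\,h,
\end{equation}
with constants $c_{P,Q}>0$ that depend only on $P$, $Q$ and $\kappa$. Indeed, the integrand in \eqref{defb} is a quadratic form in $\nabla g$ whose coefficients are polynomials in $g$, and $\norm{g_j}_{L^\infty}$, $\norm{\nabla g_j}_{L^2}$ are bounded in terms of $j$ and $\kappa$. This gives the first estimate. The second holds because $D_jP\,\overline{D_lQ}$ is a polynomial and $|\Hdag_{jl}|(K)\le\sqrt{m_jm_l}$.

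We fix such constants and define the misfit
\[
\calS^\delta_N(H)=\max_{P,Q}\ \frac{|\Im\langle DP,DQ\rangle_H-b^\delta(P,Q)|}{c_{P,Q}},
\]
where $P,Q$ range over the monomials of degree at most $N$ in $\su_j,\sv_j$, $j\le N$. For $\alpha>0$ we let $H_\alpha^\delta$ be a solution of
\begin{equation}\label{Tikh}
\min_{H\in\calH_{N,h}}\ \calS_N^\delta(H)+\alpha\calR(H).
\end{equation}

\subsection{Well-definedness and convergence}
\begin{theorem}\label{th:conv}
Problem \eqref{Tikh} is a finite dimensional semidefinite program and has a solution. Let $\adag$ be as in Theorem~\ref{th:exact}, let \eqref{noise} hold, and choose $N\to\infty$, $h\to0$, $\alpha\to0$ as $\delta\to0$. Then the following holds for any choice of minimizers.
\begin{itemize}
\item[(a)] In both examples, for $j,l\in\{1,2\}$, the measures $(\su_1,\su_2)_\#(s\Re(H_\alpha^\delta)_{jl})$ converge weakly* to $(U_*\adag)_{jl}\,1_\Omega\,dx$.
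\item[(b)] In Example~\ref{ex:scalar}, assume also $(\delta+h)/\alpha\to0$. Then the piecewise constant functions
\[
a_\alpha^\delta|_\omega=\frac1{|\omega|}\int_{\{\zeta_0=z_\omega\}}s\;d(H_\alpha^\delta)_{00}
\]
converge to $\adag$ in $L^q(\Omega)$ for every $q\in[1,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
The set $\calH_{N,h}$ is nonempty and compact and is defined by linear and semidefiniteness constraints. The objective is a maximum of finitely many affine functions. This proves the first claim.

We have $|\calR|\le\kappa m_1$ on $\calH_{N,h}$ and $\calR(\Hdag_h)\le\calR(\Hdag)+m_1h$. By Lemma~\ref{lem:true} and \eqref{cPQ}, $\calS_N^\delta(\Hdag_h)\le\delta+h$. Comparison with $\Hdag_h$ therefore gives
\begin{equation}\label{est}
\calS_N^\delta(H_\alpha^\delta)\le\delta+h+2\kappa m_1\alpha,\qquad
\calR(H_\alpha^\delta)\le\calR(\Hdag)+m_1h+\frac{\delta+h}{\alpha}.
\end{equation}
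By \eqref{adm} and a diagonal argument, every sequence $\delta_n\to0$ has a subsequence along which all entries of $H_\alpha^\delta$ converge weakly* on $K$. The limit $H$ is positive. It solves \eqref{linear} by \eqref{cPQ} and \eqref{est}, since each pair of monomials eventually appears in $\calS_N^\delta$. Now (a) follows from Theorem~\ref{th:exact}(a).

In case (b), \eqref{est} also yields $\calR(H)\le\calR(\Hdag)$, so $H=\Hdag$. Thus the whole family converges to $\Hdag$. For $\psi\in C(\Ob)$, Jensen's inequality gives
\[
\sum_\omega\int_\omega|a_\alpha^\delta-\psi(z_\omega)|^2\,dx
\le\int_K|s-\psi(\zeta_0)|^2\,d(H_\alpha^\delta)_{00}
\ \longrightarrow\ \int_\Omega|\adag-\psi|^2\,dx .
\]
Hence $\limsup\|a_\alpha^\delta-\adag\|_{L^2}\le2\|\adag-\psi\|_{L^2}$, which can be made arbitrarily small. The other exponents follow from $\kappa^{-1}\le a_\alpha^\delta\le\kappa$.
\end{proof}

\begin{remark}
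The proof also applies if \eqref{Tikh} is solved only up to an error $O(\delta+h)$ in the objective. A possible parameter choice is $h=\delta$, $\alpha=\sqrt\delta$, with $N$ tending to infinity arbitrarily slowly.
\end{remark}

\subsection{Comparison of implementation}
As in the all-at-once Landweber iteration of \cite{K16}, the model is never solved. In addition, \eqref{Tikh} is convex. It has no spurious local minimizers, and the duality gap certifies how close a computed point is to optimality. The data enter only through the numbers $b^\delta(P,Q)$.

The price is size. For fixed $N$ and regular nets there are $O(h^{-2N-3})$ matrix blocks of order at most $N+1$. This is polynomial in $1/h$ but exponential in $N$. The reduced problem could also be made convex in a trivial way, by passing to probability measures on the discretized conductivities. Those measures live on a space whose dimension is the number of cells, whereas the dimension $2N+3$ does not depend on the mesh.

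\section{Verification of exactness}\label{sec:verif}
\subsection{Characterization of point evaluations}
Let $V(a)$ be the real vector space of all $g=u+iv$ that lie in $W^{1,p}(\Omega)$ for some $p>2$ and satisfy $\nabla v=(a\nabla u)^\perp$. Its elements are continuous on $\Ob$.

\begin{theorem}\label{th:gkz}
Let $a$ be measurable and symmetric with eigenvalues in $[\kappa^{-1},\kappa]$. Let $L:V(a)\to\C$ be real linear with
\begin{equation}\label{range}
L(g)\in g(\Ob)\qquad\text{for all }g\in V(a).
\end{equation}
Then there is a unique $w\in\Ob$ such that $L(g)=g(w)$ for all $g\in V(a)$.
\end{theorem}

For scalar $a$, put $\mu=(1-a)/(1+a)$ in $\Omega$ and $\mu=0$ elsewhere. The equation defining $V(a)$ is then $\db g=\mu\overline{\partial g}$. We quote the following results from \cite[Sections 4--8]{AP}; see also \cite[Chapter 18]{AIM}.

\begin{proposition}[Astala and P\"aiv\"arinta]\label{prop:AP}
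Let $a$ be scalar. For each $k\in\C$ there are solutions $f_\pm(\cdot,k)$ of $\db f_\pm=\pm\mu\overline{\partial f_\pm}$, lying in $W^{1,p}_{\rm loc}(\C)$ for $p>2$ close to $2$, with the following properties.
\begin{itemize}
\item[(i)] $f_\pm=e^{ikz}M_\pm$, where $M_\pm$ is continuous on $\C^2$, $M_\pm(\cdot,0)=1$, and $M_\pm(z,k)\to1$ as $z\to\infty$.
\item[(ii)] $f_\pm$ have no zeros, and $\Re(f_+/f_-)>0$.
\item[(iii)] $W=\Re f_++i\Im f_-$ satisfies $\partial_{\bar k}W=-i\tau(k)\overline W$, where $\tau$ does not depend on $z$ and $|\tau|\le1$.
\item[(iv)] $W=e^\Theta$ with $\Theta$ continuous on $\C^2$ and $\Theta(\cdot,0)=0$. The difference $\Theta(z,k)-ikz$ is bounded in $z$ for each $k$, and it is $o(|k|)$ as $k\to\infty$, uniformly in $z$.
\end{itemize}
Replacing $a$ by $1/a$ interchanges $f_+$ and $f_-$.
\end{proposition}
Concerning uniformity in (iv), the asymptotics are proved in \cite[Section 7]{AP} for the functions $\frac{1+\lambda}2f_++\frac{1-\lambda}2f_-$, uniformly in $z$ and $|\lambda|=1$. At each point $(z,k)$, one of these functions equals $W$.

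\begin{lemma}\label{lem:dense}
For scalar $a$, the real span of $1$, $i$ and the functions $f_+(\cdot,k)$, $k\in\C$, is dense in $V(a)$ with respect to the maximum norm.
\end{lemma}
\begin{proof}
Let $\mathcal C$ and $\mathcal B$ be the Cauchy and Beurling transforms. It suffices to prove density in $V(a)\cap W^{1,p}(\Omega)$ in the $W^{1,p}$ norm, for all $p>2$ so close to $2$ that $\norm\mu_\infty\norm{\mathcal B}_{L^p\to L^p}<1$.

For $g$ in this space put $\varrho=1_\Omega\db g$ and $\hat g=g-\mathcal C\varrho$. Then $\hat g$ belongs to the space $\mathcal O^p$ of holomorphic functions in $W^{1,p}(\Omega)$. The equation $\varrho=\mu\,\overline{(\hat g'+\mathcal B\varrho)}$ gives $\norm g_{W^{1,p}}\le C\norm{\hat g}_{W^{1,p}}$. So it is enough to show that the constants and the functions $\hat f_+(\cdot,k)$ span a dense real subspace of $\mathcal O^p$.

The function $\hat f_+(\cdot,k)$ is entire. It is the part with nonnegative powers of the Laurent series of $e^{ikz}M_+(z,k)$ in $|z|>1$. By (i), $M_+=1+\sum_{m\geq1}\beta_m(k)z^{-m}$ with $|\beta_m(k)|\le C$ for $|k|\le1$. Therefore
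\[
\hat f_+(z,k)=\sum_{n\geq0}\frac{(ik)^n}{n!}\bigl(1+O(|k|)\bigr)z^n\qquad(k\to0),
\]
with an error term that is uniform in $n$.

Every bounded real functional on $\mathcal O^p$ has the form $\Re\Lambda$ with $\Lambda$ complex linear, and $|\Lambda(z^n)|\le C(1+n)$. Suppose that it annihilates the functions above. Then $\Lambda(1)=0$. If there were a smallest $n\geq1$ with $\Lambda(z^n)\ne0$, we would get
\[
0=\Re\bigl(\Lambda(z^n)(ik)^n\bigr)/n!+O(|k|^{n+1})
\]
for all small $k\in\C$, which is impossible. Since polynomials are dense in $\mathcal O^p$, we conclude $\Lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gkz}]
We may assume that $a$ is scalar. Indeed, isothermal coordinates give a quasiconformal homeomorphism $\chi$ of $\C$ that preserves $\Ob$ and transforms $a$ into the scalar conductivity $\sqrt{\det a}\circ\chi^{-1}$, cf.\ \cite{AIM,ALP}. By the higher integrability of $\nabla\chi$ and $\nabla\chi^{-1}$ and H\"older's inequality, $g\mapsto g\circ\chi^{-1}$ is a bijection between the corresponding spaces $V$.

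\emph{Step 1: a function of $k$ without zeros.}
By \eqref{range}, $L$ reproduces constants. So $\Re L(g)$ depends only on $u=\Re g$, and it lies in $u(\Ob)$. By the Hahn--Banach and Riesz theorems there is a probability measure $m$ on $\Ob$ with $\Re L(g)=\int\Re g\,dm$.

Both $f_+$ and $-if_-$ belong to $V(a)$. Define
\[
X(k)=\Re L(f_+)+i\Re L(-if_-),\qquad Y(k)=\Im L(f_+)+i\Im L(-if_-).
\]
By (ii), no nontrivial real combination of $f_+$ and $-if_-$ has a zero. By \eqref{range}, $L(f_+)$ and $L(-if_-)$ are therefore linearly independent over $\R$, that is,
\begin{equation}\label{nonzero}
\Im\bigl(\overline{X(k)}\,Y(k)\bigr)\ne0\qquad\text{for all }k\in\C .
\end{equation}
In particular the continuous function $X(k)=\int W(z,k)\,dm(z)$ has no zeros. Write $X=e^\Xi$ with $\Xi$ continuous and $\Xi(0)=0$. As $m$ is real, $X$ satisfies the equation in (iii). Hence $X$ and $\Xi$ lie in $W^{1,q}_{\rm loc}$ for all $q<\infty$, and
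\begin{equation}\label{logeq}
\partial_{\bar k}\Xi=-i\tau\,e^{-2i\Im\Xi}.
\end{equation}
By (iv), $\Re\Xi(k)\le|k|+o(|k|)$.

The functions $\Theta(z,\cdot)+c$, with $z\in\C$ and $c\in\R+i\pi\Z$, also solve \eqref{logeq}. The difference $d$ of two solutions satisfies $|\partial_{\bar k}d|\le2|d|$. By the similarity principle, on each disc $d$ is the product of a holomorphic function and a continuous function without zeros. This gives the following rule.
\begin{itemize}
\item[(W)] If $d$ has no zero on a circle, its winding number along the circle is at least the number of its zeros inside. In particular, it is nonnegative.
\end{itemize}

\emph{Step 2: $\Xi$ is asymptotically linear along a sequence of scales.}
For $R\geq1$ let $\Phi_R(k)=\Xi(Rk)/R$. Then $\Phi_R(0)=0$, $|\partial_{\bar k}\Phi_R|\le1$, and $\Re\Phi_R(k)\le|k|+o(1)$ locally uniformly as $R\to\infty$. On a disc $B$ about $0$, split $\Phi_R$ into $\mathcal C(1_B\partial_{\bar k}\Phi_R)$ and a holomorphic remainder. The first part is bounded in $W^{1,4}(B)$. The remainder is bounded at $0$ and its real part is bounded above, so it is locally bounded by the Borel--Carath\'eodory inequality. Consequently, for some sequence $R_n\to\infty$, the $\Phi_{R_n}$ converge locally uniformly to some $\Phi\in W^{1,4}_{\rm loc}(\C)$ with $\Phi(0)=0$ and $\Re\Phi(k)\le|k|$.

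We claim that $\Phi$ is holomorphic. Otherwise it has a point of differentiability $k_0$ with $\beta=\partial_{\bar k}\Phi(k_0)\ne0$. Define $z$ and $c$ by $iz=\partial_k\Phi(k_0)$ and $c=\Phi(k_0)-izk_0$. Then
\[
\Phi(k)-izk-c=\beta\,\overline{(k-k_0)}+o(|k-k_0|),
\]
so this function has winding number $-1$ along a small circle about $k_0$. Choose $c_n\in\R+i\pi\Z$ with $|c_n-R_nc|\le\pi$. By (iv),
\[
R_n^{-1}\bigl(\Xi(R_nk)-\Theta(z,R_nk)-c_n\bigr)\ \longrightarrow\ \Phi(k)-izk-c
\]
uniformly on that circle. For large $n$ this contradicts (W). So $\Phi$ is entire, and the bound on its real part forces $\Phi(k)=iwk$ for some $w\in\Ob$.

\emph{Step 3: the real part of $L$.}
We now use the degree count of \cite[Section 8]{AP}. Fix $k_0\ne0$. The map $z\mapsto\Theta(z,k_0)$ is a bounded continuous perturbation of $z\mapsto ik_0z$, so it is onto by Brouwer's theorem. Choose $z$ with $\Theta(z,k_0)=\Xi(k_0)$. Then $d=\Xi-\Theta(z,\cdot)$ vanishes at $0$ and at $k_0$, while $d(R_nk)/R_n\to i(w-z)k$ uniformly on $|k|=1$. If $z\ne w$, then $d$ has winding number one along large circles, contrary to (W). Thus $z=w$, and so $X(k)=W(w,k)$ for all $k$.

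In particular $\Re L(f_+(\cdot,k))=\Re f_+(w,k)$. As $L$ is continuous in the maximum norm, Lemma~\ref{lem:dense} gives $\Re L(g)=\Re g(w)$ on $V(a)$. By (iv), the function $W(w,\cdot)$ determines $w$, which proves uniqueness.

\emph{Step 4: the imaginary part of $L$.}
We have $V(1/a)=-iV(a)$, and $\tilde g\mapsto-iL(i\tilde g)$ satisfies \eqref{range} on this space. By Steps 1--3 there is $\tilde w\in\Ob$ with $\Im L(g)=\Im g(\tilde w)$ on $V(a)$. Let $e^{\tilde\Theta}=\Re f_-+i\Im f_+$ be the function in (iv) for $1/a$. Then $Y(k)=-ie^{\tilde\Theta(\tilde w,k)}$, and \eqref{nonzero} says that the cosine of
\[
\Im\bigl(\tilde\Theta(\tilde w,k)-\Theta(w,k)\bigr)=\Re\bigl(k(\tilde w-w)\bigr)+o(|k|)
\]
never vanishes. The left hand side is continuous and is zero at $k=0$, so its modulus stays below $\pi/2$. Hence $\tilde w=w$.
\end{proof}

\subsection{Identification of the states}
For a finitely supported real sequence $t=(t_j)_{j\geq1}$ we write $g_t=u_t+iv_t=\sum t_jg_j$ and $\zeta_t=\su_t+i\sv_t=\sum t_j\zeta_j$. Trigonometric polynomials are dense in $W^{1-1/p,p}(\partial\Omega)$. So by (F1), the functions $c+g_t$, $c\in\C$, are dense in $V(\adag)$ in the maximum norm. By the uniqueness part of Theorem~\ref{th:gkz} they separate the points of $\Ob$. Thus on the compact set
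\[
\Sigma=\{(\zeta,s)\in K:\ \text{there is }w\in\Ob\text{ with }\zeta_j=g_j(w)\text{ for all }j\geq1\}
\]
the point $w$ is unique and defines a continuous map $w:\Sigma\to\Ob$.

The next lemma is a version of a known fact on unimodal boundary data, cf.\ \cite{AM,AN}.

\begin{lemma}\label{lem:inj}
Let $n\geq1$. For all $t$ in a neighborhood of $e_1$ in $\R^n$, the curve $\Gamma_t=g_t(\partial\Omega)$ has area zero and $g_t$ is injective in $\Omega$.
\end{lemma}
\begin{proof}
The trace of $u_t$ is $C^2$ close to $\cos\theta$. It is therefore strictly increasing on one arc and strictly decreasing on the complementary arc. So $\Gamma_t$ consists of two continuous graphs over one interval, traversed in opposite directions. It has area zero, and its winding numbers are at most one. By (F2), every point outside $\Gamma_t$ has at most one preimage. Since $g_t$ is open and $\Gamma_t$ has no interior points, $g_t$ is injective in $\Omega$.
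\end{proof}

\begin{proposition}\label{prop:states}
Let $H$ be a positive solution of \eqref{linear}. Then, for $j,l\geq1$, the measure $H_{jl}$ is concentrated on $\Sigma$, and
\begin{equation}\label{power}
w_\#(s\Re H_{jl})=\adag\nabla u_j\cdot\nabla u_l\;dx .
\end{equation}
\end{proposition}
\begin{proof}
Consider the nonnegative measures $\epsilon_t=sH[t]$ on $K$ and $\epsilon_t^\dagger=\adag\nabla u_t\cdot\nabla u_t\,dx$ on $\Ob$. For a real polynomial $\chi$ in two variables take
\[
P=\int_0^{\su_t}\chi(r,\sv_t)\,dr,\qquad Q=\sv_t .
\]
Then $DQ=-ist$, and $DP$ is the sum of $\chi(\zeta_t)t$ and a real multiple of $DQ$. So $\Im\langle DP,DQ\rangle_H=\int\chi(\zeta_t)\,d\epsilon_t$. The same computation applies to $\Hdag$, and $\chi$ is arbitrary. Hence \eqref{linear} and Lemma~\ref{lem:true} give
\begin{equation}\label{push}
(\zeta_t)_\#\epsilon_t=(g_t)_\#\epsilon_t^\dagger .
\end{equation}
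In particular, $\epsilon_t$ vanishes on $\{\zeta_t\notin g_t(\Ob)\}$.

Let $(\zeta^0,s^0)\in K\setminus\Sigma$. We claim that $\zeta^0_t\notin g_t(\Ob)$ for some $t$. Otherwise $L(c+g_t)=c+\zeta_t^0$ would satisfy \eqref{range} on a dense subspace of $V(\adag)$; it is well defined because $1,i,g_1,g_2,\dots$ are linearly independent over $\R$. Its continuous extension would satisfy \eqref{range} on all of $V(\adag)$, and Theorem~\ref{th:gkz} would give $(\zeta^0,s^0)\in\Sigma$.

Fix such a $t$, let $\rho>0$ be the distance from $\zeta^0_t$ to $g_t(\Ob)$, and put $O=\{|\zeta_t-\zeta_t^0|<\rho/2\}$. For $j\geq1$ and $t'=t+\frac{\rho}{4r_j}e_j$, we have $\zeta_t\notin g_t(\Ob)$ and $\zeta_{t'}\notin g_{t'}(\Ob)$ on $O$. So $H[t]$ and $H[t']$ vanish on $O$, and then so does $H[e_j]=H_{jj}$. This proves concentration on $\Sigma$.

On $\Sigma$ we have $\zeta_t=g_t\circ w$. Thus by \eqref{push}, the measures $w_\#\epsilon_t$ and $\epsilon_t^\dagger$ have the same image under $g_t$. Now let $t$ be as in Lemma~\ref{lem:inj}. The density of $\epsilon_t^\dagger$ is the Jacobian of the quasiconformal map $g_t$, so this image is absolutely continuous and vanishes on $\Gamma_t$. Both measures are therefore concentrated on $\Omega$, where $g_t$ is a homeomorphism onto its image. It follows that $w_\#\epsilon_t=\epsilon_t^\dagger$. Both sides are quadratic forms in $t$, and they agree on an open subset of $\R^n$ for every $n$. Comparing coefficients gives \eqref{power}.
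\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}(a)]
On $\Sigma$ we have $(\su_1,\su_2)=U\circ w$. Take the image of \eqref{power} under $U$ and change variables, which is justified by (F1) and (F3).
\end{proof}

\subsection{Identification of a scalar coefficient}
It remains to determine the coordinates $s$ and $\zeta_0$. This is where the regularization functional is used.

\begin{proof}[Proof of Theorem~\ref{th:exact}(b)]
We fix Borel representatives of $\adag$, $\xi_j$, $J$ and regard them also as functions on $\Sigma$, by composition with $w$. By \eqref{power}, the preimage under $w$ of a Lebesgue null set is null for all $H_{jl}$ with $j,l\geq1$. Note that $\xi_1\overline{\xi_2}=\nabla u_1\cdot\nabla u_2+iJ$.

\emph{Step 1: minimality.}
Let $\Omega_n=\{z\in\Omega:J\geq1/n,\ |\xi_1|+|\xi_2|\le n\}$ and $\Sigma_n=w^{-1}(\Omega_n)$. By (F3), the $\Omega_n$ exhaust $\Omega$ up to a null set. On $\Sigma_n$ the field $X=J^{-1/2}(\xi_2e_1-\xi_1e_2)$ is bounded, and
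\[
H[X]=\frac{|\xi_2|^2H_{11}+|\xi_1|^2H_{22}-2(\nabla u_1\cdot\nabla u_2)\Re H_{12}}{J}-2\Im H_{12}.
\]
We use \eqref{power} and the identity $|\xi_1|^2|\xi_2|^2-(\nabla u_1\cdot\nabla u_2)^2=J^2$ to obtain
\[
0\le\int_{\Sigma_n}s\,dH[X]=2\int_{\Omega_n}\adag J\,dx-2\int_{\Sigma_n}s\;d\Im H_{12}
\ \nearrow\ 2\bigl(\calR(H)-\calR(\Hdag)\bigr).
\]
This proves the inequality. From now on we assume equality, so that $H[X]=0$ on every $\Sigma_n$.

\emph{Step 2: the gradients.}
For $j\geq3$, write $\nabla u_j=c_1\nabla u_1+c_2\nabla u_2$ with real Borel functions $c_1,c_2$, and put $Y=e_j-c_1e_1-c_2e_2$. By \eqref{power}, $H[Y]=0$ on each of the sets $\{|c_1|+|c_2|\le n\}$. Together with Step 1, this shows $H[e_j-(\xi_j/\xi_1)e_1]=0$ for every $j\geq1$, on an increasing sequence of sets that exhausts $\Sigma$ up to a null set. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{rankone}
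H_{jl}=\xi_j\overline{\xi_l}\,\nu\quad(j,l\geq1),\qquad\text{where }\nu=|\xi_1|^{-2}H_{11}.
\end{equation}
By \eqref{power}, $w_\#(s\nu)=\adag dx$. Since $\kappa^{-1}\le s\le\kappa$, there are bounded functions $n_0,n_2$ with $w_\#\nu=n_0\,dx$ and $w_\#(s^2\nu)=n_2\,dx$.

\emph{Step 3: the conductivity.}
Let $\chi$ be a real polynomial in $(\su_1,\su_2)$. We compare \eqref{linear} for $H$ and for $\Hdag$. The choice $P=\int_0^{\su_1}\chi(r,\su_2)\,dr$, $Q=\su_2$ gives
\[
\int_\Omega\chi(U)\,J\,(n_0-1)\,dx=0 ,
\]
so $n_0=1$ by (F3). For $P=\chi\sv_1$, $Q=\sv_2$, formula \eqref{rankone} yields
\[
\Im\langle DP,DQ\rangle_H=\int s\,\sv_1\Re\bigl((\partial_1\chi\,\xi_1+\partial_2\chi\,\xi_2)\overline{\xi_2}\bigr)\,d\nu+\int s^2\chi J\,d\nu .
\]
The first integral is the same for $H$ and $\Hdag$, because $w_\#(s\nu)=\adag dx$. Hence
\[
\int_\Omega\chi(U)\,J\,\bigl(n_2-(\adag)^2\bigr)\,dx=0,
\]
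and so $n_2=(\adag)^2$. Expanding the square, we find $\int(s-\adag\circ w)^2d\nu=0$. We have shown
\begin{equation}\label{sequal}
w_\#\nu=dx,\qquad s=\adag\circ w\quad\nu\text{-a.e.}
\end{equation}

\emph{Step 4: the position.}
We would like to test with $\zeta_0-w$, but $w$ is not smooth. We first construct smooth complex functions $\Psi_n$ of $(\zeta_1,\zeta_2)$ such that
\[
\psi_n:=\Psi_n\circ g\ \longrightarrow\ z\qquad\text{in }H^1(\Omega).
\]
Since $z-(u_1+iu_2)\in H_0^1(\Omega)$, it suffices to approximate any $\psi\in C_c^\infty(\Omega)$ by smooth functions of $g_1$. By Lemma~\ref{lem:inj}, $g_1$ is quasiconformal in $\Omega$. So $\psi\circ g_1^{-1}$, extended by zero, is a continuous $H^1$ function with compact support. Its mollifications, composed with $g_1$, tend to $\psi$ uniformly. They also converge in $H^1$, by quasi-invariance of the Dirichlet integral.

Set $F_n=\zeta_0-\Psi_n$ and
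\[
X_n=D\Re F_n=e_0-D\Re\Psi_n,\qquad Y_n=D\Im F_n=-ie_0-D\Im\Psi_n .
\]
For a test function $P$ that does not depend on $\zeta_0$, \eqref{chain} and \eqref{sequal} give
\begin{equation}\label{chain2}
\sum_{j\geq1}D_jP\,\xi_j=2\bigl(\partial(P\circ g)\bigr)\circ w\qquad\nu\text{-a.e.}
\end{equation}
With \eqref{rankone} and \eqref{sequal} it follows that $\norm{X_n}_H$ is bounded and that
\[
\norm{Y_n+iX_n}_H=2\norm{\db\psi_n}_{L^2(\Omega)}\to0 .
\]
Therefore \eqref{linear} implies
\[
\norm{X_n}_H^2=\Im\langle X_n,Y_n\rangle_H+o(1)=\int_\Omega\det\nabla(z-\psi_n)\,dx+o(1)\ \longrightarrow\ 0,
\]
and also $\norm{Y_n}_H\to0$.

Thus $D\Re\Psi_n\to e_0$ in the seminorm $\norm\cdot_H$. For $P=\Re\Psi_n$, the right hand side of \eqref{chain2} tends to $1$ in $L^2(\nu)$. Hence, for every Borel set $E\subset K$ and $l\geq1$,
\begin{align*}
H_{00}(E)&=\lim_n\norm{1_ED\Re\Psi_n}_H^2=\nu(E),\\
H_{0l}(E)&=\lim_n\langle1_ED\Re\Psi_n,e_l\rangle_H=\int_E\overline{\xi_l}\,d\nu .
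\end{align*}
So \eqref{rankone} holds for all $j,l\geq0$.

Finally, take a real $\chi\in C_c^\infty(\C)$ and test with $P_n=\chi(F_n)\su_0$ and $Q=\sv_0$. Here $DQ=-ie_0$ and
\[
DP_n=\chi(F_n)e_0+\su_0\bigl(\partial_1\chi(F_n)X_n+\partial_2\chi(F_n)Y_n\bigr).
\]
Since $F_n\to\zeta_0-w$ in $L^2(\nu)$, the left hand side of \eqref{linear} tends to $\int\chi(\zeta_0-w)\,d\nu$. By \eqref{defb}, the right hand side tends to $\pi\chi(0)$. Hence $\zeta_0=w$ holds $\nu$-a.e. Together with \eqref{sequal} this gives $\nu=(g,\adag)_\#dx$, and so $H=\Hdag$.
\end{proof}

\section{Further remarks on the comparison with the reduced version}\label{sec:rem}
Under pointwise bounds alone, the conductivity does not depend continuously on the data. Fine laminates combined with a change of variables can reproduce the data arbitrarily well, see \cite{KV,Rondi}. For the same reason, the weak closedness assumption of \cite{K16} fails in $L^\infty\times H^1$. The usual remedy is a penalty that enforces compactness, and this restricts the regularity of $\adag$. The functional \eqref{defR} imposes no such restriction. In terms of the reduced problem, control of one additional real number restores continuity.

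\begin{corollary}
Let $a_n$ and $\adag$ be measurable scalar conductivities with values in $[\kappa^{-1},\kappa]$, with harmonic coordinates $U_n$ and $U$. Assume that, for each $j$, the data $y_j^n$ of $a_n$ converge to $y_j$ in the norm used in \eqref{noise}, and that
\[
\liminf_{n\to\infty}\int_\Omega a_n\det\nabla U_n\,dx\ \geq\ \int_\Omega\adag\det\nabla U\,dx .
\]
Then $a_n\to\adag$ in $L^q(\Omega)$ for every $q\in[1,\infty)$.
\end{corollary}
\begin{proof}
Let $H^n$ be the family \eqref{Hdag} for $a_n$. By Lemma~\ref{lem:true} and \eqref{cPQ}, every weak* limit point $H$ of $(H^n)$ is a positive solution of \eqref{linear} with $\calR(H)\le\calR(\Hdag)$. By Theorem~\ref{th:exact}(b), $H^n$ converges weakly* to $\Hdag$. For $\psi\in C(\Ob)$ we get
\[
\norm{a_n-\psi}_{L^2}^2=\int_K|s-\psi(\zeta_0)|^2\,dH^n_{00}\ \longrightarrow\ \|\adag-\psi\|_{L^2}^2,
\]
and we conclude as in the proof of Theorem~\ref{th:conv}.
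\end{proof}

In the reduced setting this number is a nonlinear, nonlocal functional of the conductivity. In the all-at-once setting it is linear in the unknown, as are the model and the observations.

\section{Conclusions and Outlook}\label{sec:concl}
For the Calder\'on problem on a disc with full boundary data, the all-at-once formulation has a convex relaxation that recovers every bounded measurable, uniformly elliptic conductivity. The recovery is exact in the scalar case and holds in harmonic coordinates in the anisotropic case. Regularization thereby reduces to semidefinite programming, without any condition on the nonlinearity or on an initial guess.

We have proved no convergence rate, and we make no claim that \eqref{Tikh} is computationally competitive with direct methods. The main open question is whether low order moments or marginals of $H$ suffice, which would remove the exponential dependence on $N$. Our proof relies on planar topology and on data from the whole boundary, so partial data and higher dimensions are not covered.

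\end{document}
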